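# Stein's phenomenon is undecidable for four normal means with polynomial loss weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The means of $p$ independent normal variables of unit variance are estimated under a weighted average of the squared errors. The weights are positive polynomials with integer coefficients, and each may depend on all of the means. For every fixed $p\ge4$ we prove that no algorithm decides whether the usual estimator is admissible. More exactly, admissibility is $\Pi^0_2$-complete, even for weights of bounded degree and, when $p=4$, for permutation invariant losses.

When $p=4$ no algorithm can even separate the losses for which the usual estimator is admissible from those for which a dominating estimator lowers the risk at the origin by 49 percent. If the axioms ZFC of set theory are consistent, there is a polynomial loss for which they do not settle admissibility.

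*Key words and phrases.* Admissibility, Berger's phenomenon, normal means, undecidability, counter machines.

## 1. Introduction

Berger (1980) found that the dimension at which Stein's phenomenon sets in can depend on how the coordinate losses are weighted. Brown (1980) reproduced this for normal means. He showed that weights as simple as $(1+\theta_i^2)^{r/2}$ can put the critical dimension anywhere from $2$ to $\infty$. He took these examples as evidence of a general pattern, proposed to predict admissibility from the ratios of the weights, and left open whether altogether different kinds of behavior exist.

We show that once each weight may depend on all of the means, no effective classification is possible, even for polynomial weights in four dimensions. Such weights can simulate an arbitrary computation, in such a way that the usual estimator can be improved exactly when the computation can go on forever.

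*The decision problem.* Let $X\sim N_p(\theta,\sigma^2I)$, with $\sigma=1$ unless stated otherwise, and let

$$L(\theta,a)=\Big(\sum_{i=1}^p v_i(\theta)\Big)^{-1}\sum_{i=1}^p v_i(\theta)(a_i-\theta_i)^2. \tag{1}$$

Call $L$ a *polynomial loss* if the $v_i$ are everywhere positive polynomials with integer coefficients. Call it *symmetric* if it is unchanged when one permutation is applied to both $\theta$ and $a$. The usual estimator $\delta_0(x)=x$ has constant risk $\sigma^2$. For equal weights it is admissible exactly when $p\le2$ (Stein (1956)).

The main result, Theorem 2, says that for $p\ge4$ *deciding the admissibility of $\delta_0$ under polynomial losses is exactly as hard as deciding whether a program halts on all inputs.* Hence any sound system of mechanically checkable tests misses some admissible cases and also some inadmissible ones. Corollary 1 shows that the difficulty is not confined to negligible improvements.

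*Relation to earlier work.* Brown (1971) connected admissibility under ordinary quadratic loss with the recurrence of a diffusion. Roshka (2026) studies priors on which the resulting radial tests are silent. Brown (1979) gives a general heuristic based on differential inequalities, and Berger (1980) solves such inequalities for a class of weights. For the losses constructed here the differential inequality gives the right answer, but its solvability is undecidable (Corollary 3).

We know of no earlier undecidability theorem for admissibility. The closest results in method use counter machines to show that stability is undecidable, for piecewise affine systems (Blondel et al. (2001)) and for constrained random walks (Gamarnik (2002)). Those systems switch discontinuously and have a direction of time. Our problem has fixed dimension, smooth coefficients and Gaussian noise, and the associated diffusion is reversible. An independence result of a different kind, for learnability, is due to Ben-David et al. (2019).

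The restriction to polynomials matters. For expressions involving sines, even positivity can be undecidable (Richardson (1968)). For polynomials, every first order question over the reals is decidable (Tarski (1951)), including positivity and boundedness of the ratios $v_i/v_j$.

*Notation.* By convexity it suffices to consider nonrandomized estimators $x+\gamma(x)$. Put

$$\Delta_\gamma(\theta)=\sum_i v_i(\theta)\,\{E_\theta(X_i+\gamma_i(X)-\theta_i)^2-\sigma^2\}.$$

This is convex in $\gamma$, and negative values mean improvement. If $E_\theta|\gamma|^2<\infty$ for all $\theta$, then $b(\theta)=E_\theta\gamma$ is smooth and

$$\Delta_\gamma=\sum_i v_i\,(2\sigma^2\partial_ib_i+E_\theta\gamma_i^2). \tag{2}$$

For the fields constructed below $\partial_ib_i=E_\theta\partial_i\gamma_i$, as in Stein (1981). Multiplying all weights by one positive function does not change (1).

We write $\theta_{-i}$ for $\theta$ with its $i$th coordinate removed, and $\mathbb N=\{0,1,\dots\}$. Fix a smooth $\zeta:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$, and put $\zeta_R(x)=\zeta(|x|/R)$. Constants $C$ may change from line to line and may depend on the weights.

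## 2. A loss function which simulates a machine

A *machine* consists of a finite set of states and a finite nonempty set of rules $e=(q,q',G_e,\tau_e)$. Here $q,q'$ are states and $\tau_e=(\tau_1,\tau_2)\in\mathbb Z^2$. The *guard* is $G_e=[\alpha_1,\beta_1]\times[\alpha_2,\beta_2]$, where $\alpha_j\in\mathbb N$, $\alpha_j\le\beta_j\in\mathbb N\cup\{\infty\}$ and $\alpha_j+\tau_j\ge0$. A *configuration* is a pair $(q,k)$ with $k\in\mathbb N^2$. If $k\in G_e$, the rule $e$ sends $(q,k)$ to $(q',k+\tau_e)$. We require:

- **(M1)** Rules leaving the same state have disjoint guards.
- **(M2)** Every rule has $\tau_1+\tau_2\ge1$.
- **(M3)** Every rule has $q\ne q'$, and no two rules have the same pair $(q,q')$.

Each configuration starts a unique run, which ends when no rule applies. The machine is *mortal* if all of these runs are finite.

**THEOREM 1.** *From a machine one can compute a symmetric polynomial loss in dimension $4$, with degrees bounded in terms of the number of rules, such that the following hold.*

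*(a) If the machine is mortal, $\delta_0$ is admissible for every $\sigma>0$.*

*(b) Otherwise $\delta_0$ is inadmissible for every $\sigma\le1$. Moreover, for all sufficiently small $\sigma$ it is dominated by an estimator whose risk at $\theta=0$ is at most $0.51\sigma^2$.*

After division by $\prod_jv(\theta_j)$, Brown's weights $v(\theta_i)$ take the form $c(\theta_{-i})$, with $c(t)=\prod_j1/v(t_j)$. Ours will also be $c_i(\theta)=c(\theta_{-i})$, with $c$ symmetric but no longer a product.

### The weights

A point $s=(A,B)\in\mathbb R^2$ stores two real counters $z(s)=(z_1,z_2)$, defined by

$$1+A^2=4^{10z_1+10z_2},\qquad 1+B^2=4^{10z_1+9z_2}.$$

Thus $2^{20z_1}=(1+B^2)^{10}/(1+A^2)^9$ and $2^{20z_2}=(1+A^2)^{10}/(1+B^2)^{10}$ are rational functions. Put

$$D_e=\operatorname{diag}(2^{10\tau_1+10\tau_2},\,2^{10\tau_1+9\tau_2}),\qquad \Omega=\{s:z_1\ge-1,\ z_2\ge-1\}.$$

For large $s\in\Omega$ we have $C^{-1}|s|^{0.9}\le|B|\le3|A|$. Therefore, for such $s$,

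$$|\nabla z(s')|\le C|s|^{-0.9}\ \text{ if }|s'-s|\le|s|^{1/2},\qquad |z(D_es)-z(s)-\tau_e|\le C|s|^{-1.8}. \tag{3}$$

Give each state $q$ two *labels* $\lambda_q,\lambda_q'$ and each rule $e$ one label $\lambda_e$, all distinct odd primes. There are thus three kinds of label. For a rational $\varepsilon>0$, chosen below, put $\ell_\lambda(s)=\lambda(A+\varepsilon\lambda B)$. To a rule $e=(q,q',G_e,\tau_e)$ and a point $(s,y)\in\mathbb R^2\times\mathbb R$ attach the five numbers

$$(t_1,\dots,t_5)=\big(\ell_{\lambda_q}(s),\ \ell_{\lambda'_q}(s),\ \ell_{\lambda_e}(s)+y,\ \ell_{\lambda_{q'}}(D_es),\ \ell_{\lambda'_{q'}}(D_es)\big). \tag{4}$$

Each entry carries the indicated label. The *windows* of $e$ are $\Lambda_{e,h}(s,y)=(t_h,t_{h+1},t_{h+2})$, $h=1,2,3$. Each window has one label of each kind.

In each entry of (4) the ratio of the coefficient of $B$ to that of $A$ is $\varepsilon\lambda$ times a power of $2$. Hence, when $y=0$, any two entries are independent linear forms in $s$. It follows that each $\Lambda_{e,h}$ is an invertible linear map of $\mathbb R^3$.

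For each ordered pair $(\lambda,\mu)$ of distinct labels occurring in a common window, define a state $q_{\lambda\mu}$ and an invertible linear map $V_{\lambda\mu}$ of $\mathbb R^2$.

- If both labels belong to one state $q$, let $q_{\lambda\mu}=q$ and $V_{\lambda\mu}s=(\ell_\lambda(s),\ell_\mu(s))$.
- Otherwise, by (M3), the pair occurs in the windows of just one rule. Let $q_{\lambda\mu}$ be the state which that rule leaves. Let $V_{\lambda\mu}s$ consist of the entries of (4) labelled $\lambda$ and $\mu$, with $y=0$.

Suppose $A\ne0$, $|B|\le3|A|$ and $y=0$. Consider the ratio of the two coordinates of $V_{\lambda\mu}s$, and the ratio of the entries labelled $\lambda,\mu$ in any window. As $\varepsilon\to0$ these tend uniformly to a number $r_{\lambda\mu}$, equal to $\lambda/\mu$ times a power of $2$. The $r_{\lambda\mu}$ are distinct. Enclose them in the interiors of disjoint compact intervals $I_{\lambda\mu}\subset(0,\infty)$. Fix $\varepsilon$ so small that all these entries have the sign of $A$ and all these ratios lie in the interiors of their intervals. This choice requires only a finite computation with rational numbers.

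Now define

$$H_e(s)=\frac1{32}\sum_{j=1}^2\big(2^{20(\alpha_j-z_j)}+2^{20(z_j-\beta_j)}\big),\qquad S_e(s,y)=H_e(s)+\frac{y^{20}}{1+A^2},$$

where a term with $\beta_j=\infty$ is zero, and

$$g_e(s,y)=\big[1+(1+|s|^2+y^2)(S_e(s,y)-1)^{40}\big]^{-2}.$$

Finally, with $\pi$ running over the permutations of three coordinates, put

$$c(t)=1-\prod_{e,h,\pi}\big(1-g_e(\Lambda_{e,h}^{-1}\pi t)\big),\qquad t\in\mathbb R^3. \tag{5}$$

The function $c$ is symmetric. It lies between the largest of the values $g_e$ in (5) and their sum. Since $S_e$ has polynomial growth,

$$C^{-1}(1+|t|)^{-C}\le c(t)\le1. \tag{6}$$

Also $c=c'/c''$, where $c',c''$ are computable positive polynomials with integer coefficients. Their degrees are at most an absolute constant times the number of rules. The polynomials $v_i(\theta)=c'(\theta_{-i})\prod_{j\ne i}c''(\theta_{-j})$ define the loss of Theorem 1. In the proof we use the equivalent weights $c_i(\theta)=c(\theta_{-i})$.

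### Admissibility

We use a standard form of Blyth's method; compare Brown and Hwang (1982).

**LEMMA 1.** *In any dimension, let the weights $c_i$ be positive and continuous, with $c_i$ independent of $\theta_i$. Put $\mathcal E(u)=\sum_i\int c_i(\partial_iu)^2\,d\theta$. Suppose that for every ball there are smooth compactly supported $u$, equal to $1$ on that ball, with $\mathcal E(u)$ arbitrarily small. Then the only $C^1$ solution of*

$$\sum_i c_i\,(2\sigma^2\partial_ib_i+b_i^2)\le0 \tag{7}$$

*is $b=0$, and $\delta_0$ is admissible.*

PROOF. Multiply (7) by $u^2$ and integrate by parts. The Cauchy–Schwarz inequality gives $\int u^2\sum c_ib_i^2\le16\sigma^4\mathcal E(u)$, so $b=0$. If $\Delta_\gamma\le0$, then $b=E_\theta\gamma$ satisfies (7) by (2) and Jensen's inequality. Completeness then gives $\gamma=0$ almost everywhere. □

PROOF OF THEOREM 1(a). We construct the functions required by Lemma 1.

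*Step 1. The set where $c$ can be large.* Let $\mathcal T$ consist of all permutations of the triples $\Lambda_{e,h}(s,y)$ with $S_e(s,y)\le2$. That inequality implies

$$\operatorname{dist}_\infty(z(s),G_e)\le0.3,\qquad |y|\le C(1+|s|)^{0.1}. \tag{8}$$

In particular it implies $s\in\Omega$. From (5) and (8),

$$c(t)\le C(1+|t|)^{-4}\ \text{ off }\mathcal T,\qquad \operatorname{vol}\{t\in\mathcal T:|t|\le R\}\le CR^{2.1}\ \text{ for }R\ge1. \tag{9}$$

Let $\mathcal K\subset\mathbb R^3$ consist of $0$ and of those triples with nonzero entries which can be given the three labels of a window, in some order, so that every ratio lies in its interval $I_{\lambda\mu}$. This is a closed cone. By (8) and the choice of $\varepsilon$, it contains every $t\in\mathcal T$ with $|t|$ larger than some constant $R_*$.

A nonzero $\theta\in\mathbb R^4$ has $\theta_{-i}\in\mathcal K$ for at most two indices $i$. Suppose, to the contrary, that this holds for $i=1,2,3$. If $\theta_4=0$, all three triples vanish and $\theta=0$. Otherwise all three are labelled. Any two of them share a pair of coordinates, whose ratio determines their labels, so the labellings agree. Any two coordinates of $\theta$ lie in a common triple, and so have labels of different kinds. This is impossible with three kinds.

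A partition of unity on the sphere therefore gives smooth functions $w_{jl}\ge0$, $1\le j<l\le4$, on $\mathbb R^4\setminus\{0\}$ with

$$\sum w_{jl}=1,\qquad |\nabla w_{jl}|\le C/|\theta|,\qquad w_{jl}(\theta)=0\ \text{ if }\theta_{-j}\in\mathcal K\text{ or }\theta_{-l}\in\mathcal K. \tag{10}$$

*Step 2. A function of two variables.* Let $U(q,k)$ be the indicator that the run from $(q,k)$ ends with counters whose sum is at most $m$. By (M1), applying a rule does not change $U$. By (M2), $U$ has finite support. Since the machine is mortal, $U=1$ on any prescribed finite set once $m$ is large.

Choose a smooth $\phi\ge0$ supported in $[-0.6,0.6]^2$ whose integer translates sum to $1$. For large $\rho$ and $x\in\mathbb R^2$ put

$$f(x)=\zeta_\rho(x)+\sum_{(\lambda,\mu)}\ \sum_{k\in\mathbb N^2}\phi\big(z(V_{\lambda\mu}^{-1}x)-k\big)\{U(q_{\lambda\mu},k)-\zeta_\rho(x)\}. \tag{11}$$

This is smooth and compactly supported. Only finitely many $k$ contribute when $|x|\le\rho$, so we may choose $m$ to make $f=1$ there.

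The pair $(\lambda,\mu)$ contributes only if $V_{\lambda\mu}^{-1}x\in\Omega$. For large $x$ this forces $x_1/x_2\in I_{\lambda\mu}$, so at most one pair contributes. Hence $0\le f\le1$, and (3) gives

$$|\nabla f(x)|\le C|x|^{-0.9}\,1_{\{|x|\ge\rho\}}. \tag{12}$$

Here and below $C$ does not depend on $\rho$ or $m$.

*Step 3. Near invariance.* We claim that for $t\in\mathcal T$ the values $f(t_j,t_l)$, $j\ne l$, are equal if $|t|\le\rho$, and differ by at most $C|t|^{-0.8}$ if $|t|>\rho$.

In the first case they all equal $1$. In the second, $t$ is a permutation of $\Lambda_{e,h}(s,y)$, where $e=(q,q',G_e,\tau_e)$ and (8) holds. Every entry of $t$, and also $s$, has size comparable to $|t|$. Let $x$ be a pair of entries, with labels $\lambda,\mu$. By (3) and (8) there are two possibilities.

- If $x$ consists of the last two entries of (4), then $q_{\lambda\mu}=q'$ and $z(V_{\lambda\mu}^{-1}x)=z(s)+\tau_e+O(|t|^{-0.8})$.
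- Otherwise $q_{\lambda\mu}=q$ and $V_{\lambda\mu}^{-1}x=s+O(|y|)$, so $z(V_{\lambda\mu}^{-1}x)=z(s)+O(|t|^{-0.8})$.

In either case both coordinates of $z(V_{\lambda\mu}^{-1}x)$ exceed $-0.4$. The values of $\phi$ in (11) then sum to $1$, and the terms in $\zeta_\rho$ cancel.

Every $k\in\mathbb Z^2$ with $\phi(z(s)-k)\ne0$ is within $0.9$ of $G_e$ in each coordinate, and so belongs to $G_e$. For such $k$ we have $U(q',k+\tau_e)=U(q,k)$. Thus in both cases

$$f(x)=\sum_k\phi(z(s)-k)\,U(q,k)+O(|t|^{-0.8}),$$

which proves the claim.

*Step 4. The energy.* Put

$$u(\theta)=\sum_{j<l}w_{jl}(\theta)f(\theta_j,\theta_l),\qquad u(0)=1.$$

Then $u$ is smooth, $0\le u\le1$, and $u=1$ for $|\theta|\le\rho$. Let $J_i(t)$ be the integral of $(\partial_iu)^2$ along the line $\theta_{-i}=t$, so that $\mathcal E(u)=\sum_i\int cJ_i\,dt$. By (10) and (12), $|\partial_iu|\le C\max(\rho,|\theta_i|)^{-0.9}$. Hence $J_i(t)\le C\rho^{-0.8}$ for all $t$.

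Suppose $t\in\mathcal T$ and $|t|>R_*$. By (10), only pairs $j,l\ne i$ enter $u$ on this line. Their values $f(\theta_j,\theta_l)$ are constant along it, and their derivatives $\partial_iw_{jl}$ sum to zero. By Step 3, $J_i(t)=0$ if $|t|\le\rho$, and otherwise

$$J_i(t)\le C|t|^{-1.6}\int\frac{d\theta_i}{\theta_i^2+|t|^2}\le C|t|^{-2.6}.$$

By (9), $c$ is integrable over the remaining $t$, and

$$\mathcal E(u)\le C\rho^{-0.8}+C\sum_{n\ge0}(2^n\rho)^{2.1-2.6}\le C\rho^{-1/2}.$$

It remains to make the support compact. Let $f$ be supported in $[-a,a]^2$, and let $Y$ be the set of triples having an entry in $[-a,a]$. If $u(\theta)\ne0$ then $\theta_{-i}\in Y$ for every $i$. The set $Y\cap\mathcal K$ is bounded, so $\int_Yc<\infty$. Thus

$$\mathcal E(u\zeta_R)\le2\mathcal E(u)+CR^{-1}\int_Yc.$$

Take $\rho$ and then $R$ large, and apply Lemma 1. □

### Motivation for the converse

Altering the $i$th coordinate of $\delta_0$ can lower the risk near one point at the price of raising it near another point on the same line in direction $i$. The price can be repaid by altering another coordinate, and so on forever, provided the weights on the successive lines are not small. An infinite run supplies such a chain of lines. Averaging over many chains makes the quadratic term in (2) harmless.

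This averaging is the method of random paths from the theory of electrical networks (Lyons and Peres (2016)). The additional task here is to absorb the Gaussian tails, which reach points where the weights are unfavorable.

**LEMMA 2.** *Let $c$ be symmetric and continuous and satisfy (6), and let $\sigma=1$. Let $T_1,T_2,\dots$ be random variables, put $W_n=(T_{n+1},T_{n+2},T_{n+3})$, and let $R_n>0$ satisfy $2R_n\le R_{n+1}\le CR_n$. Suppose that for all $n$ beyond a fixed index,*

*(i) $|T_j|\le R_n-1$ for $n\le j\le n+4$;*

*(ii) $c(t)\ge3/4$ whenever $|t-W_n|_\infty\le n+1$;*

*(iii) $\Pr(W_n\in J)\le C8^{-n}/R_n$ for every unit cube $J$.*

*Then there are a bounded $\gamma$ and constants $\eta,K>0$ such that*

$$\Delta_\gamma(\theta)\le-\eta(1+|\theta|)^{-K}\quad\text{for all }\theta\in\mathbb R^4. \tag{13}$$

PROOF. Write $\mathbb E$ for expectation over the $T_j$, and $\mu_P$ for the uniform density on a box $P$. Let $Q_n=[-R_n,R_n]^4$. All boxes below have sides of length at least $1$.

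Suppose $P,P'\subset Q_n$ differ only in their $i$th factors. Let $\bar P$ be obtained by replacing that factor with $[-R_n,R_n]$. The *move from $P$ to $P'$* is the vector field whose only nonzero component is the $i$th, namely

$$g(x)=\int_{-\infty}^{x_i}(2\mu_{P'}-\mu_P-\mu_{\bar P}),$$

the integral being taken in the $i$th variable. Then

$$|g|\le4R_n\mu_{\bar P},\qquad \mu_P\le2R_n\mu_{\bar P},\qquad\mu_{P'}\le2R_n\mu_{\bar P}. \tag{14}$$

Let $i(j)\in\{1,2,3,4\}$ be congruent to $j$ modulo $4$. Let $P_n$ be the unit cube whose center has $T_j$ in position $i(j)$ for $n\le j\le n+3$. For $0\le h\le4$, let $P_n^h$ take its first $h$ factors from $P_n$ and the others from $Q_n$. By (6) there is $\kappa\ge3$ such that, with $\omega_n=R_n^{-\kappa}$, all $c_i$ are at least $2\omega_n$ on $2Q_n$ for large $n$.

For each $n\ge n_0$, where $n_0$ will be large, use five moves:

- the move from $P_n$ to $P_{n+1}$, in direction $i(n)$, with amplitude $4^n$;
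- for $h=1,\dots,4$, the move from $P_n^{h-1}$ to $P_n^h$, in direction $h$, with amplitude $\omega_n^{5-h}$.

For any of these moves write $a$ for its amplitude and $\nu=\mathbb E\mu_{\bar P}$. For the first type $\sup\nu\le C8^{-n}R_n^{-2}$, by (iii). For the second, $\nu\le1$ and $a\le R_n^{-3}$. Summing over all moves,

$$\sum aR_n^2\sup\nu<\infty. \tag{15}$$

Let $\Gamma_i=\sum^{(i)}a\,\mathbb Eg$, where $\sum^{(i)}$ runs over the moves in direction $i$. By (14) and (15), this series and the series of its derivatives in $x_i$ converge absolutely and uniformly. The Cauchy–Schwarz inequality gives

$$\Gamma_i^2\le\Big(\sum\nolimits^{(i)}4aR_n\nu\Big)^2\le C\sum\nolimits^{(i)}a\nu.$$

Take $\gamma=\eta_0\Gamma$ with $0<\eta_0\le2/C$. The terms $-\mu_{\bar P}$ in $\partial_ig$ then absorb $\gamma_i^2$. Writing $\hat\mu_P=E_\theta\mu_P(X)$, we obtain from (2)

$$\frac{\Delta_\gamma(\theta)}{2\eta_0}\le\mathbb E\sum_ic_i(\theta)\sum\nolimits^{(i)}a\,(2\hat\mu_{P'}-\hat\mu_P). \tag{16}$$

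Fix $\theta$ and the $T_j$, and collect the terms belonging to each box.

- The coefficient of $Q_n=P_n^0$ is $-\omega_n^4c_1(\theta)$.
- For $h=1,2,3$, that of $P_n^h$ is $\omega_n^{4-h}(2\omega_nc_h-c_{h+1})$. It is nonpositive for $\theta\in2Q_n$.
- That of $P_n=P_n^4$ is at most $2\omega_n+2\cdot4^{n-1}-4^nc_{i(n)}$. By (ii) it is nonpositive if $\operatorname{dist}_\infty(\theta,P_n)\le n$.

Thus $P_n^h$ makes a positive contribution only if $h\ge1$ and $d=\operatorname{dist}_\infty(\theta,P_n^h)\ge n$. That contribution is at most $4^ne^{-d^2/2}$.

Let $m\ge n_0$ be the least index with $\theta\in Q_m$. If $n\le m-2$, then $d\ge R_{m-1}-R_{m-2}\ge m$. So every positive contribution has $d\ge\max(n,m-1)$. Their total is at most

$$4\sum_{n\ge1}4^ne^{-n^2/4}e^{-(m-1)^2/4}=C_1e^{-(m-1)^2/4},$$

with $C_1$ absolute. The box $Q_m$ contributes at most $-2\omega_m^5\,3^{-4}(2R_m)^{-4}\le-2R_m^{-K}$, where $K=5\kappa+5$.

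Since $\log R_m=O(m)$, we can fix $n_0$ so that the right side of (16) is at most $-R_m^{-K}$ for every $\theta$. Finally $R_m\le C(1+|\theta|)$, which gives (13). □

PROOF OF CONVERSE FOR $\sigma=1$. Take an infinite run, with counters $k^m$ and rules $e_m$, $m\ge0$. Put $a_m=2^{10k_1^m+10k_2^m}$ and $b_m=2^{10k_1^m+9k_2^m}$. By (M2),

$$2^{10}a_m\le a_{m+1}\le Ca_m,\qquad a_m^{0.9}\le b_m\le a_m.$$

Let $\xi$ be uniform on $[1,1.01]^2$ and put $s_m=(A_m,B_m)=(\xi_1a_m,\xi_2b_m)$. Then $s_{m+1}=D_{e_m}s_m$. After discarding an initial part of the run we have $|z(s_m)-k^m|_\infty\le1/20$ for all $m$ and $\xi$. Since $k^m\in G_{e_m}$, this gives $H_{e_m}(s_m)\le1/4$. Put

$$y_m=\{(1+A_m^2)(1-H_{e_m}(s_m))\}^{1/20},$$

so that $S_{e_m}(s_m,y_m)=1$.

Let $(T_{3m+1},\dots,T_{3m+5})$ be the numbers (4) for $e_m$ at $(s_m,y_m)$. These definitions agree where they overlap. For $n=3m+h-1$, $h=1,2,3$, we have $W_n=\Lambda_{e_m,h}(s_m,y_m)$. Put $R_n=C_02^ha_m$. The growth conditions of Lemma 2 hold, and so does (i) if $C_0$ is large.

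For (ii), note that $n=O(\log a_m)$. Within distance $O(n)$ of $(s_m,y_m)$ we have $|\nabla S_{e_m}|\le Ca_m^{-0.1}$, by (3) and $|y|\le Ca_m^{0.1}$. On this set

$$(1+|s|^2+y^2)(S_{e_m}-1)^{40}\le Cn^{40}a_m^{-2}\to0.$$

Thus $g_{e_m}\to1$ uniformly there, which gives (ii).

For (iii), $s_m$ is the image of $W_n$ under one of finitely many linear maps. It is uniform on a rectangle of area at least $10^{-4}a_m^{1.9}$. Hence

$$\Pr(W_n\in J)\le Ca_m^{-1.9}\le C2^{-9m}/a_m\le C8^{-n}/R_n.$$

Lemma 2 now yields (13), and $\delta_0$ is inadmissible. □

### The size of the improvement

PROOF OF THE REST OF THEOREM 1(b). Put $N=1/\sigma\ge1$. After rescaling, the problem has unit variances and weights $c_i(\theta/N)$. Write $\Delta^N$ for its risk difference.

Add independent normal noise to $X/N$ to obtain $Y\sim N_4(\theta/N,I)$. With $\gamma$ as in (13), put $\gamma'(X)=N^{-1}E(\gamma(Y)\mid X)$. Its mean is $N^{-1}b(\theta/N)$, where $b=E_\theta\gamma$. By (2) and Jensen's inequality,

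$$\Delta^N_{\gamma'}(\theta)\le N^{-2}\Delta_\gamma(\theta/N)\le-\eta N^{-2}(1+|\theta|/N)^{-K}. \tag{17}$$

This proves inadmissibility for all $\sigma\le1$.

We use the margin in (17) to pay for a modified James–Stein estimator. With $r=|x|$, put

$$F(r)=\frac{2r^2}{1+r/\rho},\qquad \gamma^*(x)=-\frac{F(r)\,x}{r^4},\qquad \psi=-\operatorname{div}\gamma^*=\frac{F'(r)}{r^3}.$$

We have $F/r\le F'\le2F/r$ and $F'/F^2\ge r^{-3}$. Hence $|\partial_i\gamma_i^*|\le6\psi$ and $|\gamma^*|^2\le\psi$. The functions $f_i=2\partial_i\gamma_i^*+(\gamma_i^*)^2$ therefore satisfy

$$\sum f_i\le-\psi,\qquad |f_i|\le13\psi,\qquad \psi\le4\min(r^{-2},\rho r^{-3}). \tag{18}$$

As $\rho\to\infty$, $E_0\psi\to4E_0|X|^{-2}=2$. Fix $\rho$ with $E_0\psi>1.99$.

Let $\gamma''=\zeta_N\gamma^*$ and $f_i^N=2\partial_i\gamma_i''+(\gamma_i'')^2$. Then $f_i^N=f_i$ for $r\le N$, $f_i^N=0$ for $r\ge2N$, and $|f_i^N|\le Cr^{-3}$. In particular $\int|f_i^N|\le CN$. Choose $0<\alpha<1$ so that $|c_i(\theta)-c(0)|\le c(0)/52$ for $|\theta|\le\alpha$. There are three ranges of $\theta$.

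- If $|\theta|\le\alpha N$, then $\sum c_i(\theta/N)f_i\le0$ by (18). Hence $\Delta^N_{\gamma''}(\theta)\le CN^{-3}$.
- If $\alpha N\le|\theta|\le3N$, splitting the expectation at $r=\alpha N/2$ gives the bound $CN^{-3}+CNe^{-\alpha^2N^2/8}$.
- If $|\theta|\ge3N$, the bound is $CNe^{-|\theta|^2/18}$.

Thus $\Delta^N_{\gamma''}(\theta)\le CN^{-3}(1+|\theta|/N)^{-K}$, with $C$ independent of $N$. By (17) and convexity, $x+0.01\gamma'(x)+0.99\gamma''(x)$ dominates $\delta_0$ for large $N$. The four weights are equal at the origin, so its risk there is at most $1-0.99\cdot1.99/4+o(1)$. This is less than $0.51$ for large $N$. □

### Qualitative explanation

Think of the line $\theta_{-i}=t$ as a wire of conductivity $c(t)$. Two wires cross when their triples share two entries, and those two entries store a configuration. The equation $S_e=1$ has a real root $y$ only near the guard of $e$. This is how a rational function performs a test.

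Since the surfaces $S_e=1$ are thickened, a path can go back and forth along the wires and gradually corrupt the counters. Step 4 shows that this carries too little current to matter. At distance $R$ the wires have cross section $O(R^{2.1})$ and length of order $R$, while one passage changes the counters by an unintended amount $O(R^{-0.8})$. The resulting energy is $O(R^{2.1-1-1.6})$, which is summable over dyadic $R$.

## 3. The complexity of admissibility

A set $\mathcal S\subset\mathbb N$ is $\Pi^0_2$ if

$$r\in\mathcal S\iff\forall m\ \exists t\ \ \Phi(r,m,t) \tag{19}$$

for a decidable predicate $\Phi$. One may take $\Phi$ primitive recursive, and such that once true it stays true as $t$ increases. A $\Pi_2^0$ set is *complete* if every $\Pi^0_2$ set is its inverse image under a computable map. The set of programs which halt on all inputs is an example. Neither a complete set nor its complement is recursively enumerable. For these facts see Rogers (1967). Polynomial losses are identified with their lists of coefficients.

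**THEOREM 2.** *For each fixed $p\ge4$, the set of polynomial losses under which $\delta_0$ is admissible is $\Pi^0_2$-complete. This remains true if the degrees are bounded by a suitable absolute constant and, when $p=4$, if the loss is also required to be symmetric.*

PROOF. *Step 1. Machines.* Given (19), we construct computably machines $M_r$, with a bounded number of rules, such that $M_r$ is mortal exactly when $r\in\mathcal S$. This is a variant of the encoding of Minsky (1961); compare Kurtz and Simon (2007).

Every primitive recursive predicate is computed by a program made of assignments and of loops whose number of repetitions is fixed on entry (Meyer and Ritchie (1967)). Take such a program for $\Phi(x_1,x_2,x_3)$ which first clears its working registers and which preserves its inputs. Implement it by increments and by decrements with a test for zero, so that each loop counts down a register which its body does not otherwise alter. By induction on the nesting, the program reaches its end from every instruction and for all register contents.

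Embed it in the following cycle:

> Halt if $x_1\ne r$. Evaluate $\Phi(x_1,x_2,x_3)$, and halt if it is true. Increase $x_3$ by one and repeat.

Any run either halts or reaches the beginning of the cycle. So an infinite run exists exactly when $r\notin\mathcal S$.

Represent the registers by the exponents of the first few primes in a positive integer $N$, with $x_1$ the exponent of $2$. Apart from halting, each instruction $I$ then has the form

> If $d$ divides $N$, replace $N$ by $aN/d$ and go to $I'$. Otherwise go to $I''$.

The test $x_1=r$ uses two instructions, with $a=d=2^r$ and $a=d=2^{r+1}$. The number of instructions does not depend on $r$.

Choose a prime $b$ which represents no register and exceeds $2d+1$ for every $d$ used. Multiplying $N$ by $b$ does not affect the program. A halting instruction becomes a state with no rules. Every other instruction becomes four states $I,I_1,I_2,I_3$, with the following rules. The fifth is omitted when $d=1$.

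| From | To | Guard | $\tau$ |
|---|---|---|---|
| $I$ | $I$ | $k_1\ge d+1$ | $(-d,2d)$ |
| $I$ | $I_1$ | $k_1=d$ | $(-d,2d)$ |
| $I_1$ | $I_1$ | $k_2\ge2d+1$ | $(ab,-2d)$ |
| $I_1$ | $I'$ | $k_2=2d$ | $(ab,-2d)$ |
| $I$ | $I_2$ | $1\le k_1\le d-1$ | $(-1,2)$ |
| $I_2$ | $I_2$ | $k_1\ge1$ | $(-1,2)$ |
| $I_2$ | $I_3$ | $k_1=0$ | $(0,1)$ |
| $I_3$ | $I_3$ | $k_2\ge4$ | $(b,-2)$ |
| $I_3$ | $I''$ | $k_2=3$ | $(b,-3)$ |

For $N\ge1$ these rules lead from $(I,(N,0))$ to $(I',(abN/d,0))$ if $d$ divides $N$, and to $(I'',(bN,0))$ otherwise. Each rule which keeps the state fixed lowers a counter. Hence any infinite run eventually uses a rule of the fourth or ninth type. It then has a configuration $(I,(N,0))$ with $N\ge1$, and follows the program from there.

Conditions (M1) and (M2) hold. To obtain (M3), take two copies of each state and let every rule switch copies. This gives $M_r$.

*Step 2. Hardness.* Let $\mathcal S$ be complete, and let $L_r$ be the loss which Theorem 1 assigns to $M_r$. These losses are symmetric and of bounded degree, and $\delta_0$ is admissible under $L_r$ exactly when $r\in\mathcal S$.

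For $p>4$ keep $c_1,\dots,c_4$ as functions of the first four means, and give each further coordinate the weight $1+\theta_i^2$. Clearing denominators again gives polynomials of bounded degree. An improvement in the first four coordinates remains an improvement.

In the mortal case, divide all the weights by $\prod_{j>4}(1+\theta_j^2)$, so that Lemma 1 applies. Let $u$ be one of the compactly supported functions from the proof of Theorem 1(a). Then $u\prod_{j>4}\zeta_R(\theta_j)$ has energy at most $\pi^{p-4}\mathcal E(u)+O(1/R)$. Hence $\delta_0$ is admissible.

*Step 3. Admissibility is $\Pi^0_2$.* We prove an effective form of the condition of Stein (1955). Let $G$ be a finitely supported measure with $G\{0\}\ge1$. Put $m_i(x)=\int v_i(\theta)\varphi(x-\theta)\,G(d\theta)$, where $\varphi$ is the standard normal density on $\mathbb R^p$. Minimizing separately at each $x$ gives

$$D(G):=-\inf_\gamma\int\Delta_\gamma\,dG=\sum_i\int\frac{(\partial_im_i)^2}{m_i}\,dx.$$

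The integrand is an elementary function with an explicit Gaussian tail bound. So $D(G)$ is continuous in the masses. It can be computed to any accuracy when $G$ is *rational*, meaning that its atoms and masses are rational.

We claim that $\delta_0$ is admissible exactly when for every $m\ge1$ there is a rational $G$ with $D(G)<1/m$. This is a $\Pi_2^0$ condition.

If $\gamma$ gives a dominating estimator, then $\Delta_{\gamma/2}=\frac12\Delta_\gamma-\frac14\sum v_iE_\theta\gamma_i^2<0$ everywhere. So $D(G)\ge-\Delta_{\gamma/2}(0)>0$ for every $G$.

Conversely suppose $D(G)\ge\eta>0$ for all rational $G$. Let finite sets $F_n\ni0$ increase to $\mathbb Q^p$. Consider the convex problem of minimizing $\Delta_\gamma(0)$ subject to $\Delta_\gamma\le1/n$ on $F_n$. The field $\gamma=0$ is strictly feasible. Hence there are Lagrange multipliers $\lambda_\theta\ge0$ for which the value of the problem equals

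$$\inf_\gamma\Big\{\Delta_\gamma(0)+\sum_{\theta\in F_n}\lambda_\theta(\Delta_\gamma(\theta)-1/n)\Big\}\le-\eta.$$

Choose a feasible $\gamma_n$ with $\Delta_{\gamma_n}(0)\le-\eta/2$. This sequence is bounded in $L^2(\varphi)$. By Mazur's lemma, suitable convex combinations of its tails converge almost everywhere to some $\gamma$. Convexity and Fatou's lemma give $\Delta_\gamma(0)\le-\eta/2$ and $\Delta_\gamma\le0$ on $\mathbb Q^p$. A second use of Fatou's lemma extends the last inequality to $\mathbb R^p$. Thus $\delta_0$ is inadmissible. □

In the following corollaries $p=4$, $\sigma=1$, and all losses are symmetric polynomial losses. Call a loss *substantially improvable* if $\delta_0$ is dominated by an estimator whose risk at the origin is at most $0.51$.

**COROLLARY 1.** *No algorithm answers "inadmissible" for every substantially improvable loss and never gives that answer when $\delta_0$ is admissible. This holds even if the algorithm need not halt on the other inputs.*

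PROOF. For a positive integer $N$, let $L_{r,N}$ have the weights $v_i(\theta/N)$, where the $v_i$ belong to $L_r$, with denominators cleared. This is equivalent to $L_r$ with $\sigma=1/N$. By Theorem 1, $r\notin\mathcal S$ exactly when the algorithm answers "inadmissible" for some $L_{r,N}$. The complement of $\mathcal S$ would therefore be recursively enumerable. □

**COROLLARY 2.** *From any statement $\forall m\,\exists t\,\Phi(m,t)$, with $\Phi$ primitive recursive, one can compute a loss under which $\delta_0$ is admissible exactly when the statement is true. If ZFC is consistent, there is a loss for which ZFC proves neither the admissibility nor the inadmissibility of $\delta_0$.*

PROOF. The first assertion follows from Step 1 and Theorem 1, and the equivalence is provable in ZFC. Apply it to the Rosser sentence of ZFC. That sentence has the required form, and is neither provable nor refutable if ZFC is consistent (Rosser (1936)). □

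For instance, there is a polynomial loss under which the usual estimator of four normal means is admissible if and only if there are infinitely many twin primes.

**COROLLARY 3.** *It is undecidable whether $\sum v_i(2\partial_ib_i+b_i^2)\le0$ has a nonzero $C^1$ solution on $\mathbb R^4$. For some losses it has such a solution but no semialgebraic one.*

PROOF. Consider $L_r$. If $r\in\mathcal S$, Lemma 1 excludes nonzero solutions. If $r\notin\mathcal S$, the bias of a dominating estimator is a nonzero solution. This proves the first assertion.

For each formula with undetermined real coefficients, Tarski's procedure decides whether some choice of the coefficients makes it define a nonzero $C^1$ solution. So the set of $r$ for which a semialgebraic solution exists is recursively enumerable. It cannot be the whole complement of $\mathcal S$. □

## 4. Concluding remarks

The theorems do not conflict with characterizations of admissibility by priors, recurrence or differential inequalities. They show that for polynomial losses with $p\ge4$ no such characterization can be turned into an algorithm. They also show that the logical form of Stein's condition, in which a prior must be found for each tolerance, cannot be simplified to the existence of one finite certificate.

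The weights (5) have high degree and are not proposed for use. The proof depends on letting each weight involve the other means. It therefore leaves room for complete criteria in narrower classes, such as Brown's weights $v(\theta_i)$.

Nothing is proved here about decidability for $p\le3$. At a crossing of two wires, two coordinates are in motion and the remaining $p-2$ store the counters, so the construction needs $p\ge4$. Whether admissibility under polynomial losses is decidable in Stein's dimension, $p=3$, is left open.
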